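# ANISOTROPIC RANDOM FEATURE REGRESSION WITH UNIFORM RELATIVE ERROR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Strongly anisotropic data can give the learning curves of random feature regression several peaks, as well as cliffs that span many orders of magnitude. Mel & Pennington (2022) found these effects in their asymptotic formulas for the training error, test error, bias, and variance. The effects arise for nearly linear activations and badly conditioned covariances, and a limit taken with these parameters fixed does not say at what size they appear. We prove that the same formulas hold at finite size, with a relative error bound whose constants do not depend on the covariance, the target, the strength of the nonlinearity, the noise, or the ridge. The bound on the test error includes the ridgeless estimator. The dimensions need not be proportional, and the covariates may follow any symmetric log-concave law. The error is governed by three explicit quantities: the effective rank of the data, the distance to a peak, and the distance to a cliff. The dependence on the two distances is optimal, and the width may grow almost as fast as the square of the effective rank, where the formulas can fail.

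## 1 INTRODUCTION

Natural data contain directions of very different variance. A model that learns these directions one after another can see its error fall by orders of magnitude as it grows. A theory of such learning curves must be accurate in relative terms, because an additive error of order $n^{-1/2}$ hides everything below the first few scales.

Random feature regression (Rahimi & Recht, 2007) is a simple setting in which data structure and model size can be varied separately. Theorem 3.1 of Mel & Pennington (2022) gives its limiting errors for anisotropic Gaussian covariates and linear targets. There the input dimension, width, and sample size grow proportionally, while the activation, ridge, and limiting spectrum stay fixed. The derivation uses a Gaussian linearization whose justification is deferred to other work.

The most striking consequences of those formulas occur at extreme parameter values. The cliffs in their Figure 3 use scales separated by factors of $10^{5}$ or $10^{6}$, a nonlinearity of strength $10^{-16}$, and a ridge of $10^{-22}$. An error bound that degrades polynomially in these parameters says nothing there at any feasible size. We show that no such degradation occurs.

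### 1.1 CONTRIBUTIONS

In this paper we:

1. Prove the four formulas at finite size with a uniform relative error, for deterministic targets, non-Gaussian covariates, and non-proportional dimensions (Section 3.1);
2. Deduce the proportional limit with a rate, and the test error of the ridgeless estimator itself (Section 3.2);
3. Show that multi-scale learning curves are accurate to relative order $\Delta^{-1/2}$ at distance $\Delta$ from a peak or cliff, however far apart the scales are (Section 3.3);
4. Show that none of the three terms in the error bound can be removed (Section 3.4).

### 1.2 RELATED WORK

The proportional asymptotics of random feature regression were obtained for isotropic data by Mei & Montanari (2022), with the bias-variance decomposition used here due to Adlam & Pennington (2020). Anisotropic versions appear in Tripuraneni et al. (2021), d'Ascoli et al. (2021), and Mel & Pennington (2022). Schröder et al. (2024) prove a test error formula for centered Lipschitz features, with additive error of order $n^{-1/2}$ at a fixed ridge. Hu et al. (2024) treat all polynomial scalings for spherical data at a fixed ridge, and leave open whether the ridgeless and high-dimensional limits commute.

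Relative error bounds were proved for linear regression by Cheng & Montanari (2024) and for kernel regression by Misiakiewicz & Saeed (2024). The closest result to ours is the multiplicative formula for random features of Defilippis et al. (2024). It assumes a Hanson–Wright inequality for all eigenfunctions of the feature map, which its authors note fails in many nonlinear models. It also assumes two bounded spectral ratios, and its error grows as the ridge decreases. We need none of these conditions. On the other hand, their formula is not restricted to the range of widths in which only linear structure is learned.

Our main tool is a resolvent estimate (Theorem C.1) that holds for an arbitrary positive semidefinite penalty. The local laws of Fan et al. (2026) and Ma & Misiakiewicz (2026) also allow dependent coordinates, but concern bounded covariances and spectral parameters away from the origin. We take from Cheng & Montanari (2024) the idea of adding samples one at a time while removing a matching multiple of the population covariance. This is a discrete form of the method of characteristics (von Soosten & Warzel, 2019). Our additions are a stability argument that loses only logarithms, a lower bound on the smallest eigenvalue, and multiplicative tracking of two-resolvent quantities. Lemma D.1 follows the decoupling approach to kernel matrices of Mei et al. (2022).

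## 2 PRELIMINARIES

### 2.1 PROBLEM SETUP AND NOTATION

We observe $m$ independent copies $(\mathbf x_i,y_i)$ of
$$\mathbf x=\Sigma^{1/2}g\in\mathbb R^{n_0},\qquad y=\beta^\top \mathbf x/\sqrt{n_0}+\epsilon,$$
where $\beta$ is deterministic and $\mathbb E\epsilon^2=\sigma_\epsilon^2$. By rescaling we take $\operatorname{tr}\Sigma=\beta^\top\Sigma\beta=n_0$. The features are $f(\mathbf x)=\sigma(W\mathbf x/\sqrt{n_0})$, where $W\in\mathbb R^{n_1\times n_0}$ has independent standard Gaussian entries. The predictor is $\hat y=\hat a^\top f$, with
$$\hat a=\arg\min_a\ \sum_{i\le m}\big(y_i-a^\top f(\mathbf x_i)\big)^2+n_1\gamma|a|^2 .$$
At $\gamma=0$, every quantity in this paper means its limit as $\gamma\downarrow0$ at fixed dimensions. Then $\hat a$ is the minimum-norm least squares solution.

Let $\mathcal L(a)=\mathbb E_{\mathbf x,y}(y-a^\top f(\mathbf x))^2$. The test error of the trained model is the random variable $R=\mathcal L(\hat a)-\sigma_\epsilon^2$. Averaging over $W$ and the training set gives
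$$E_\Sigma=\mathbb ER,\qquad E^\Sigma_{\rm train}=\mathbb E(y_m-\hat y(\mathbf x_m))^2,$$
$$B_\Sigma=\mathbb E_{\mathbf x,y}\big(y-\mathbb E\hat y(\mathbf x)\big)^2-\sigma_\epsilon^2,\qquad V_\Sigma=E_\Sigma-B_\Sigma .$$

We write $\phi=n_0/m$, $\psi=n_0/n_1$, and $n=n_0+n_1+m$. The effective rank is $r=\operatorname{tr}\Sigma/\|\Sigma\|$.

Fix constants $c_0,C_0>0$. We write $X\prec Y$, or $X=O_\prec(Y)$, if for all $\eta,D>0$,
$$\mathbb P(|X|>n^\eta Y)\le n^{-D}\quad\text{whenever } n\ge n(\eta,D,c_0,C_0).$$
**The threshold depends on no other parameter of the model.** An event holds with overwhelming probability (w.o.p.) if it fails with probability at most $n^{-D}$ in the same sense.

### 2.2 ASSUMPTIONS

**Assumption 1.** *The vector $g$ has an even density, $\mathbb Egg^\top=I$, and $\operatorname{Var}F(g)\le C_0\log n\cdot\mathbb E|\nabla F(g)|^2$ for all locally Lipschitz $F$.*

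This covers Gaussian covariates. It also covers all symmetric log-concave covariates, since isotropic log-concave laws have Poincaré constant $O(\log n_0)$ (Klartag, 2023).

**Assumption 2.** *The residual is $\epsilon=\epsilon(g,\xi)$, with $\xi\sim\mathcal N(0,1)$ independent of $g$. It is odd in $(g,\xi)$, uncorrelated with $g$, and $C_0\sigma_\epsilon$-Lipschitz.*

Gaussian label noise is the case $\epsilon=\sigma_\epsilon\xi$. The residual may also contain a nonlinear part of the target.

Any activation with a nonzero linear component can be written, up to sign, as
$$\sigma(z)=b_0+\sqrt\rho\,\big(z+\sqrt\omega\,\varphi(z)\big),\qquad \mathbb E\varphi(z)=\mathbb E z\varphi(z)=0,\quad \mathbb E\varphi(z)^2=1,$$
where $z\sim\mathcal N(0,1)$. The constants $\rho>0$ and $\omega\ge0$ are those of Mel & Pennington (2022).

**Assumption 3.** *The function $\varphi$ is locally Lipschitz and $|\varphi'(z)|\le C_0(1+|z|)^{C_0}$. If $g$ is Gaussian, $|\varphi'(z)|\le C_0e^{C_0|z|}$ suffices.*

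Only the shape $\varphi$ is constrained. The numbers $b_0$, $\rho$, and $\omega$ are arbitrary.

### 2.3 THE PREDICTED ERRORS

Let $(\lambda_i,\mathbf v_i)$ be the eigenpairs of $\Sigma$, let $q_i=(\mathbf v_i^\top\beta)^2$, and let $\mu$ be the empirical law of the pairs $(\lambda_i,q_i)$. Put
$$\mathcal I_{a,b}=\phi\,\mathbb E_\mu\frac{\lambda^a}{(\phi+x\lambda)^{b}},\qquad \mathcal I^\beta_{a,b}=\phi\,\mathbb E_\mu\frac{q\lambda^a}{(\phi+x\lambda)^{b}},\qquad J=\sigma_\epsilon^2+\mathcal I^\beta_{1,1},$$
where $x>0$ solves
$$x=\frac{1-\gamma\tau_1}{\omega+\mathcal I_{1,1}},\qquad \tau_1=\frac{\sqrt{(\psi-\phi)^2+4x\psi\phi\gamma/\rho}+\psi-\phi}{2\psi\gamma}.\tag{1}$$
The formulas of Mel & Pennington (2022), evaluated at finite size, are
$$E^\mu_{\rm train}=-\gamma^2\partial_\gamma(\tau_1J),\quad E_\mu=\frac{E^\mu_{\rm train}}{\gamma^2\tau_1^2}-\sigma_\epsilon^2,\quad B_\mu=\phi\mathcal I^\beta_{1,2},\quad V_\mu=E_\mu-B_\mu.\tag{2}$$

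### 2.4 DEFINITION OF THE DISTANCES TO A PEAK AND TO A CLIFF

**Definition 2.1.** *Let $\ell=m\gamma\tau_1$, $\bar\ell=\ell+n_1-m$, and $\ell_*=mx(\omega+\phi\mathcal I_{1,2})$. The distances to a peak and to a cliff are*
$$D_1=\ell+\frac{\bar\ell\,\ell_*}{\bar\ell+\ell_*},\qquad D_2=\ell_*+\bar\ell\,\frac{\sigma_\epsilon^2+B_\mu}{J}.$$
*The accuracy parameter $\delta>0$ is given by*
$$\delta^2=\Big(1+\frac{n_1}{r}\Big)\Big(\frac1r+\frac1{D_1}+\frac1{D_2}\Big).\tag{3}$$

Informally, $\ell$ and $\bar\ell$ count unused samples and unused features, and $\ell_*$ counts partially learned directions. Appendix A.1 shows that
$$E_\mu+\sigma_\epsilon^2=\frac{m}{D_1}\,\mathcal L_\mu,\qquad\text{where}\quad \mathcal L_\mu:=\frac{\bar\ell(\sigma_\epsilon^2+B_\mu)+\ell_*J}{\bar\ell+\ell_*},\tag{4}$$
and that $\sigma_\epsilon^2+B_\mu\le\mathcal L_\mu\le E_\mu+\sigma_\epsilon^2$.

## 3 MAIN RESULTS

Our main theorem compares the nonlinear model with (2). It also identifies the mean predictor as
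$$\bar y(\mathbf x)=\beta^\top x\Sigma(\phi+x\Sigma)^{-1}\mathbf x/\sqrt{n_0}.$$

### 3.1 RELATIVE ERROR BOUNDS FOR THE BIAS, VARIANCE, AND TEST ERROR

**Theorem 3.1.** *Suppose Assumptions 1–3 hold and $\delta\le n^{-c_0}$.*

*(a) For every $\gamma\ge0$,*
$$|R-E_\mu|\prec\delta\,(E_\mu+\sigma_\epsilon^2).$$
*Moreover, $\mathbb E_g[\Psi\cdot(\hat y-\bar y)]\prec\delta\,\mathcal L_\mu^{1/2}$ for every deterministic $\Psi(g)$ with $\mathbb E\Psi^2\le1$.*

*(b) If also $\gamma/\rho\ge n^{-C_0}$ and $\omega,\ b_0^2/\rho,\ \sigma_\epsilon^2\le n^{C_0}$, then*
$$|E^\Sigma_{\rm train}-E^\mu_{\rm train}|\prec\delta E^\mu_{\rm train},\qquad |B_\Sigma-B_\mu|\prec\delta\,\mathcal L_\mu,$$
$$|E_\Sigma-E_\mu|+|V_\Sigma-V_\mu|\prec\delta\,(E_\mu+\sigma_\epsilon^2).$$

**Remark 3.1.** Without noise, (a) says that $R/E_\mu=1+O_\prec(\delta)$, however small $E_\mu$ is. With noise, (4) gives $E_\mu\ge V_\mu\ge(1-D_1/m)(E_\mu+\sigma_\epsilon^2)$. So the bounds are relative to $E_\mu$ and $V_\mu$ themselves unless $D_1$ is close to $m$. The polynomial conditions in (b) serve only to discard rare events when taking expectations.

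**Remark 3.2.** The averaged errors and their predictions are affine in $\beta\beta^\top$, and $D_2\ge\ell_*$, which does not depend on $\beta$. Hence (b) also holds for random $\beta\sim\mathcal N(0,\Sigma_\beta)$ with $\operatorname{tr}\Sigma\Sigma_\beta=n_0$, taking $q_i=\mathbf v_i^\top\Sigma_\beta\mathbf v_i$ and replacing $D_2$ by $\ell_*$.

### 3.2 THE PROPORTIONAL LIMIT AND THE RIDGELESS ESTIMATOR

We first evaluate $\delta$ for a fixed activation.

**Proposition 3.1.** *(i) Fix $\sigma$ and $\gamma>0$. Let $\phi,\psi$ converge to positive limits, and let $\mu$ converge weakly to a law with $\mathbb E\lambda=\mathbb E\lambda q=1$. Then the quantities in (2) converge to their values at the limit, and $\delta=O(\|\Sigma\|/\sqrt n)$.*

*(ii) If $\gamma=0$ and $\omega>0$, then for every $\Sigma$ and $\beta$,*
$$\min(D_1,D_2)\ge\tfrac12\min\Big\{|m-n_1|,\ \frac{\omega}{1+\omega}\min(m,n_1)\Big\}.$$

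Part (i) gives a complete proof of Theorem 3.1 of Mel & Pennington (2022), with a rate, for locally Lipschitz $\sigma$ and $\|\Sigma\|\le n_0^{1/2-c}$. Their statement puts no explicit bound on $\|\Sigma\|$, and we do not cover larger outlying eigenvalues.

Part (ii) reaches well outside the proportional regime. For example, if $m=2n_1$ and $r\le n_1\le r^{2-c}$, then $\delta\asymp\sqrt{n_1}/r$.

### 3.3 STRUCTURED LEARNING CURVES APPEAR AT FINITE SIZE

We next let the scales separate and the nonlinearity vanish at arbitrary rates. Call $\Sigma$ a *$d$-scale covariance* if its spectrum consists of $d$ blocks of $n_0/d$ equal eigenvalues. The distance from the interpolation threshold and from the block boundaries is
$$\Delta=\min\Big\{|m-n_1|,\ \min_{0\le j\le d}\big|\min(m,n_1)-jn_0/d\big|\Big\}.$$

**Proposition 3.2.** *Let $\Sigma$ be a $d$-scale covariance, with $d\le C_0$ and $n_1\le C_0n_0$. Suppose that $\sigma_\epsilon^2\ge1$, or that $\omega>0$ and $\gamma\le\rho\,\omega\Delta/n_1$. Then $\delta\le C\Delta^{-1/2}$, where $C$ depends only on $C_0$.*

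The first condition covers the multiple descent curves in Figure 2 of Mel & Pennington (2022). The second covers the cliffs in their Figure 3(a,b) once $\Delta\ge10^{-6}n_1$. In both cases the size needed for a given accuracy does not depend on the separation of the scales, the alignment of the target, or $\omega$.

### 3.4 ALL THREE TERMS IN THE ERROR ARE NEEDED

The following exactly solvable cases isolate the three terms of (3).

**Proposition 3.3.** *Let the covariates and noise be Gaussian, with $\Sigma=I$, $\gamma=0$, $n_0\ge4$, and $1\le k\le n_0/2$.*

*(i) (Peak.) Let $\sigma(z)=z$, $n_1=2n_0$, $m=n_0+k$, and $\sigma_\epsilon=1$. Then $\delta^2\asymp1/D_1=1/k$, and, with independent chi-square variables,*
$$\frac{R+1}{E_\mu+1}\overset d=\frac km\Big(1+\frac{\chi^2_{n_0}}{\chi^2_{k+1}}\Big).$$

*(ii) (Cliff.) Let $\sigma(z)=z$, $n_1=n_0-k$, $m=2n_0$, and $\sigma_\epsilon=0$. Then $\delta^2\asymp1/D_2\asymp1/k$. The ratio $R/E_\mu$ is distributed as $(n_0/k)\,\mathrm{Beta}(k/2,n_1/2)$ times an independent factor $1+O_\prec(n^{-1/2})$.*

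*(iii) (Width.) Let $\sigma(z)=z+(z^2-1)/\sqrt2$, $n_1=r^2$, $m=2n_1$, and $\sigma_\epsilon=0$. Then $D_1,D_2\ge n_1/2$, but $R=0<E_\mu$ almost surely.*

In (i) and (ii) the ratio fluctuates on the scale $k^{-1/2}\asymp\delta$. The rate in Theorem 3.1(a) is therefore attained, up to the factor $n^\eta$. For bounded $k$, no deterministic formula is accurate in relative terms. Part (iii) shows that the range $n_1\le r^{2-c}$ cannot be extended to $n_1=r^2$.

## 4 CONCLUSIONS

We proved that the formulas for anisotropic random feature regression are accurate at finite size in relative terms. Their accuracy depends on the distances to the peaks and cliffs of the learning curve, and not directly on the condition number, nonlinearity, or ridge that produce them. Natural next steps are to treat skewed covariates and deep feature maps, and to decide whether the factor $1+n_1/r$ in front of $1/D_1$ and $1/D_2$ can be improved.

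# Supplementary Material

Replacing $(\sigma,\gamma)$ by $(\sigma/\sqrt\rho,\gamma/\rho)$ changes neither the predictor nor the predictions, so we set $\rho=1$. We write $\bar\Sigma=\Sigma/n_0$, $\bar\beta=\bar\Sigma^{1/2}\beta$, and $\bar W=W\bar\Sigma^{1/2}$. Thus $\operatorname{tr}\bar\Sigma=|\bar\beta|=1$ and $\|\bar\Sigma\|=1/r$.

## A USEFUL IDENTITIES AND INEQUALITIES

### A.1 THE SELF-CONSISTENT EQUATION

Let $t_i=x\lambda_i/(\phi+x\lambda_i)$ and $\bar\beta_i=\mathbf v_i^\top\bar\beta$. The definitions give $\sum_it_i=mx\mathcal I_{1,1}$ and
$$\ell_*=mx\omega+\sum_it_i(1-t_i),\quad \mathcal I^\beta_{1,1}=\sum_i\bar\beta_i^2(1-t_i),\quad B_\mu=\sum_i\bar\beta_i^2(1-t_i)^2.\tag{S1}$$
Put $\nu=n_1\gamma/\ell$. The two equations in (1) become
$$\bar\ell=mx\nu,\qquad m-\ell=n_1-\bar\ell=mx\omega+\sum_it_i.\tag{S2}$$

We may therefore regard $x$ as the function of $\nu$ defined by $mx(\omega+\nu)+\sum_it_i=n_1$, and likewise $\bar\ell$, $\ell_*$, and $J$. Since $x\partial_xt_i=t_i(1-t_i)$,
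$$\frac{d\log x}{d\log\nu}=-\frac{\bar\ell}{\bar\ell+\ell_*},\qquad \frac{d\bar\ell}{d\log\nu}=\frac{\bar\ell\ell_*}{\bar\ell+\ell_*},\qquad J-\frac{dJ}{d\log\nu}=\mathcal L_\mu.\tag{S3}$$
In particular, $\log\bar\ell$ and $\log\ell_*$ are 1-Lipschitz functions of $\log\nu$.

Differentiating $n_1\gamma=\nu(m-n_1+\bar\ell)$ gives $d\nu/d\gamma=n_1/D_1$. As $\tau_1=n_1/(m\nu)$, we obtain $-\partial_\gamma(\tau_1J)/\tau_1^2=m\mathcal L_\mu/D_1$, which is (4). The inequalities after (4) follow from $B_\mu\le\mathcal I^\beta_{1,1}$ and $D_1\le\ell+\ell_*\le m$. We also record
$$D_2=(\bar\ell+\ell_*)\,\mathcal L_\mu/J\le\bar\ell+\ell_*.\tag{S4}$$

### A.2 CONCENTRATION

We use three standard inequalities.

- **Poincaré in $L^p$.** If a law has Poincaré constant $C_P$, then $\|F-\mathbb EF\|_p\le C_p\sqrt{C_P}\,\|\nabla F\|_p$ for $p\ge2$.
- **Matrix Chernoff** (Tropp, 2012). Let $S$ be a sum of independent positive semidefinite $k\times k$ matrices of norm at most $b$. If $\mathbb ES\succeq sI$, then $\mathbb P(\lambda_{\min}(S)\le s/2)\le ke^{-s/8b}$. If $s\ge6\|\mathbb ES\|$, then $\mathbb P(\|S\|\ge s)\le k2^{-s/b}$. When the bound $b$ holds only w.o.p., we truncate the summands first.
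- **Burkholder–Rosenthal** (Burkholder, 1973). For martingale differences $X_j$ and $p\ge2$,
$$\Big\|\max_k\Big|\sum_{j\le k}X_j\Big|\Big\|_p\le C_p\Big\|\Big(\sum_j\mathbb E_{j-1}X_j^2\Big)^{1/2}\Big\|_p+C_p\Big(\sum_j\|X_j\|_p^p\Big)^{1/p}.$$

For $1\le\Lambda\le n$, call a random vector $z$ *$\Lambda$-regular* if $\mathbb Ezz^\top=I$ and the following holds. It is a locally Lipschitz function of a vector with Poincaré constant $O(\log n)$, and the operator norm $\mathsf J$ of its Jacobian satisfies $\|\mathsf J\|_p\prec\Lambda$ for every $p$. The vector need not be centered.

**Lemma A.1.** *Let $z,z_1,\dots,z_n$ be independent copies of a $\Lambda$-regular vector. For deterministic symmetric $\Gamma$,*
$$z^\top\Gamma z-\operatorname{tr}\Gamma\prec\Lambda\|\Gamma\|_F+\Lambda^2\|\Gamma\|.\tag{S5}$$
*Let $\Gamma_j$ be symmetric and determined by $z_1,\dots,z_j$. If $\|\Gamma_j\|_F\le a_j$ and $\|\Gamma_j\|\le b_j$ w.o.p., for deterministic $a_j,b_j$, then*
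$$\max_k\Big|\sum_{j<k}\big(z_{j+1}^\top\Gamma_jz_{j+1}-\operatorname{tr}\Gamma_j\big)\Big|\prec\Lambda\Big(\sum_ja_j^2\Big)^{1/2}+\Lambda^2\max_jb_j.\tag{S6}$$

*Proof.* Since $\mathbb E|\Gamma z|^2=\|\Gamma\|_F^2$, the Poincaré inequality gives $\||\Gamma z|\|_p\prec\|\Gamma\|_F+\Lambda\|\Gamma\|$. The gradient of $z^\top\Gamma z$ has norm at most $2\mathsf J|\Gamma z|$, so (S5) holds in every $L^p$.

Splitting $\mathbb E\,\mathsf J^2|\Gamma z|^2$ according to whether $\mathsf J\le n^\eta\Lambda$ also gives $\operatorname{Var}(z^\top\Gamma z)\prec\Lambda^2\|\Gamma\|_F^2$. For (S6), replace $\Gamma_j$ by zero when its bounds fail, and apply Burkholder–Rosenthal with $p$ large. $\square$

## B PROOFS OF PROPOSITIONS

Throughout this section we use $D_1\ge\ell+\frac12\min(\bar\ell,\ell_*)$, $D_2\ge\ell_*$, and $\ell\bar\ell=mn_1x\gamma$.

### B.1 PROPOSITION 3.1

(i) The variables $\lambda$ and $\lambda q$ are uniformly integrable, since their laws and their means converge. Thus $\mathcal I_{1,b}$ and $\mathcal I^\beta_{1,b}$ converge locally uniformly in $x$. The function $x(\omega+\mathcal I_{1,1})+\gamma\tau_1$ is strictly increasing in $x$, so the root of (1) converges to a positive limit. Hence $\ell/m$, $\bar\ell/m$, and $\ell_*/m$ have positive limits, and the predictions converge by (4). Finally $r=n_0/\|\Sigma\|$ and $\|\Sigma\|\ge1$, which gives the bound on $\delta$.

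(ii) Since $x\le1/\omega$, one of $\ell,\bar\ell$ vanishes at $\gamma=0$, and the other equals $|m-n_1|$. Since $\mathcal I_{1,1}\le1$, (S2) gives $\ell_*\ge mx\omega\ge\frac{\omega}{1+\omega}\min(m,n_1)$. $\square$

### B.2 PROPOSITION 3.2

The number $N_+$ of indices with $t_i>1/2$ is a multiple of $n_0/d$, and $|\sum_it_i-N_+|\le2\sum_it_i(1-t_i)$. By (S1) and (S2),
$$\Delta\le\min(\ell,\bar\ell)+2\ell_*,\qquad \Delta\le\max(\ell,\bar\ell).$$
Therefore $D_1\ge\Delta/4$ and $\bar\ell+\ell_*\ge\Delta/2$.

If $\sigma_\epsilon^2\ge1$, then $J\le2\sigma_\epsilon^2$, so $D_2\ge\Delta/4$. If $\gamma\le\omega\Delta/n_1$, then $\min(\ell,\bar\ell)\le\ell\bar\ell/\Delta\le mx\omega\le\ell_*$, so $D_2\ge\Delta/3$. It remains to note that $r\ge n_0/d$ and $\Delta\le n_1\le C_0n_0$. $\square$

### B.3 PROPOSITION 3.3

Least squares with $p<m$ Gaussian covariates and unit Gaussian noise has excess error distributed as $\chi^2_p/\chi^2_{m-p+1}$.

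In (i), the predictor is least squares on $\mathbf x$. The limiting parameters are $t_i=1$, $\ell=k$, $\bar\ell=n_0$, and $\ell_*=0$. So $D_1=k$, $D_2=n_0$, and $E_\mu+1=m/k$.

In (ii), the predictor is least squares on a uniformly random subspace of dimension $n_1$. The omitted part of the target acts as Gaussian noise, with variance distributed as $\mathrm{Beta}(k/2,n_1/2)$. Here $t_i=n_1/n_0$, $\bar\ell=0$, $D_1=m-n_1$, $D_2=n_1k/n_0$, and $E_\mu=\frac{m}{m-n_1}\cdot\frac k{n_0}$.

In (iii), $r=n_0$. The functions $\sigma(w^\top\mathbf x/\sqrt{n_0})$, for $w\in\mathbb R^{n_0}$, span the polynomials of degree at most two. This space has dimension $\binom{n_0+2}2\le n_1$. Almost surely the features span it and the samples determine each of its elements, so $R=0$. On the other hand $x\le1$, so $E_\mu\ge B_\mu>0$. Finally, $D_1=n_1$ and $D_2\ge mx\ge n_1-n_0$. $\square$

## C RESOLVENT ESTIMATES FOR AN ARBITRARY PENALTY

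Let $A\succeq0$ be deterministic, with eigenvalues $a_i$. Define
$$\tau(u)=1+\operatorname{tr}(u+A)^{-1},\qquad h(u)=u\tau(u).$$
The function $h$ is increasing and concave, and
$$uh'(u)=u+\sum_i\frac{ua_i}{(u+a_i)^2}.\tag{S7}$$
If $u$ and the $a_i$ change by factors $1+O(\varepsilon)$, then so does (S7).

**Theorem C.1.** *Let $z_1,\dots,z_N$ be independent copies of a $\Lambda$-regular vector, with $N$ and the dimension at most $n$. Suppose $h(u_*)=N$, and put*
$$L=u_*h'(u_*),\quad \varepsilon=\Lambda/\sqrt L,\quad Q=\Big(\sum_{i\le N}z_iz_i^\top+A\Big)^{-1},\quad M=(u_*+A)^{-1}.$$
*If $\varepsilon\le n^{-c}$ for a fixed $c>0$, then $Q$ exists w.o.p., and the following hold for deterministic vectors $v,v'$.*

1. $v'^\top(Q-M)v\prec\varepsilon\,u_*|Mv'||Mv|$.
2. $|Qv|^2=(1+O_\prec(\varepsilon))\,(N/L)\,|Mv|^2$.
3. *We have $1-z_N^\top Qz_N=(1+O_\prec(\varepsilon))u_*/N$ and $z_N^\top Qv=(1+O_\prec(\varepsilon))z_N^\top w'$. Here $w'$ is independent of $z_N$, and $|w'|^2=(1+O_\prec(\varepsilon))u_*^2|Mv|^2/(NL)$.*
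4. *If $\Lambda=1$, then $\operatorname{tr}A(Q-M)\prec1$. Moreover, with $e_v=u_*|Mv|^2/L$ and $q_v=v^\top MAMv+(L-u_*)e_v$,*
$$v^\top QAQv=q_v+O_\prec\big(e_v+\sqrt{e_vq_v}\big).$$

The proof occupies the rest of this section. Fix an arbitrarily small $\eta>0$ and set $d_*=n^{-\eta}L$. Factors $n^{O(\eta)}$ are absorbed into $\prec$.

### C.1 THE TRACE

Fix $u>0$ and an integer $N'\le\min(N,h(u))$, and write $\tau=\tau(u)$. For $0\le j\le N'$, let
$$H_j=\frac1\tau\Big(\sum_{i\le j}z_iz_i^\top+A+u-\frac j\tau\Big)^{-1},\qquad d_j=\max\{h(u)-j,\ d_*\},\qquad\varepsilon_j=\frac{\Lambda}{\sqrt{d_j}}.$$
We always have $\|H_j\|\le1/(h(u)-j)$. In this subsection we assume that
$$\|H_j\|\le1/d_j\quad\text{for all }j\le N',\text{ w.o.p.}\tag{S8}$$
At most $d_*+1$ indices have $d_j=d_*$. Therefore, for fixed $a>0$,
$$\sum_jd_j^{-1}=O(\log n),\qquad\sum_jd_j^{-1-a}=O(d_*^{-a}),\qquad \pi_j:=\prod_{i<j}(1+1/d_i)\asymp d_0/d_j .$$

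When analyzing step $j$, we write $z=z_{j+1}$, $H'=H_j(I-H_j)^{-1}$, and $t=\tau^{-1}+z^\top H'z$. Then $\|H'\|\le2/d_j$, and the Sherman–Morrison formula gives
$$H_{j+1}=H_j+H_jH'-H'zz^\top H'/t.\tag{S9}$$

Let $T_j=\tau^{-1}+\operatorname{tr}H_j$ and $S_j=\operatorname{tr}H_j^2$. Then $T_0=1$ and $S_j\le T_j/d_j$. Stop the process when $|T_j-1|$ first exceeds $1/2$.

Before that time, (S5) shows that $X^{(k)}=z^\top H'^kz-\operatorname{tr}H'^k$ satisfies $X^{(1)}\prec\varepsilon_j$ and $X^{(2)}\prec\varepsilon_j/d_j$. Also $t=T_j+X^{(1)}+O(1/d_j)$. Taking the trace of (S9) and expanding $1/t$,
$$T_{j+1}-1=\Big(1+\frac{S_j}{T_j}\Big)(T_j-1)+\iota_j,\qquad \iota_j=\frac{S_jX^{(1)}}{T_j^2}-\frac{X^{(2)}}{T_j}+O_\prec\Big(\frac{\Lambda^2}{d_j^2}\Big).$$
The first two terms of $\iota_j$ form a centered quadratic form. Its matrix has Frobenius norm $O(d_j^{-3/2})$ and operator norm $O(d_j^{-2})$. By (S6),
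$$\max_k\Big|\sum_{j<k}\iota_j/\pi_{j+1}\Big|\prec\Lambda^2/d_0.$$

The sequence $Y_j=(T_j-1)/\pi_j$ obeys $Y_{j+1}=c_jY_j+\iota_j/\pi_{j+1}$, where $c_j\in[0,1]$ because $S_j/T_j\le1/d_j$. So $Y_j$ is a sum of the terms $\iota_i/\pi_{i+1}$ with monotone weights in $[0,1]$. Summation by parts bounds it by twice the maximum above. Hence w.o.p. the process is never stopped, and
$$T_j=1+O_\prec(\varepsilon_j^2),\qquad t=1+X^{(1)}+O_\prec(\varepsilon_j^2)=1+O_\prec(\varepsilon_j).\tag{S10}$$

### C.2 THE SMALLEST EIGENVALUE

We now verify (S8) for $N'=N$ and $u\in[u_*,2u_*]$. Note that $\tau(u)\asymp\tau(u_*)$ on $[u_*/2,2u_*]$, since $\tau$ decreases and $h$ increases.

Let $k=\lceil L/8\rceil$ and first take $N'=N-2k$. Concavity gives $h(u_*/2)\le N-L/2$, so $h(u)=N'+d_*$ for some $u\in[u_*/2,u_*]$. For this choice, (S8) holds deterministically. Put
$$\Xi=\sum_{i\le N'}z_iz_i^\top+A,\qquad \alpha=d_*/\tau(u),\qquad G=(\Xi+\alpha)^{-1}.$$
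By (S10), $\operatorname{tr}G\le2d_*/\alpha$ w.o.p. So the spectral projection $P_0$ of $\Xi$ onto $[0,\alpha]$ has rank at most $4d_*$.

By (S5), a fresh sample satisfies $|P_0z|^2\le5d_*$ and $z^\top Gz\le3d_*/\alpha$ w.o.p. Truncating at these bounds leaves a second moment matrix between $I/2$ and $I$. Let $Z$ have the next $k$ samples as columns. Since $k/d_*\ge n^\eta/8$, the matrix Chernoff bounds give, w.o.p.,
$$P_0ZZ^\top P_0\succeq(k/4)P_0,\qquad\|G^{1/2}Z\|^2\le6k/\alpha .$$

For any vector $v$, put $v_1=v-P_0v$. Then $|v_1|^2\le v^\top\Xi v/\alpha$ and $|Z^\top v_1|^2\le(12k/\alpha)v^\top\Xi v$. Moreover,
$$|P_0v|^2\le\frac8k\big(|Z^\top v|^2+|Z^\top v_1|^2\big).$$
As $\alpha\le k$, these bounds give $\Xi+ZZ^\top\succeq\alpha/100$. Since $\eta$ is arbitrary,
$$\Big\|\Big(\sum_{i\le N-k}z_iz_i^\top+A\Big)^{-1}\Big\|\prec\frac{\tau(u_*)}L.\tag{S11}$$

Now let $u\in[u_*,2u_*]$ and $N'=N$. For $j\le N-k$ we have $d_j=h(u)-j$, so (S8) is automatic. For larger $j$, it follows from (S11). Thus (S10) holds for all such $u$.

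From here on we take $u=u_*$. Then $\tau=N/u_*$, $H_0=M/\tau$, $H_N=Q/\tau$, and $S_0=(N-L)/N^2$.

### C.3 NORMS AND BILINEAR FORMS

Let $v\ne0$, $w_j=H_jv$, and $w'=H'v=(I+H')w_j$. By (S9),
$$w_{j+1}=w_j+H'p,\qquad p=w_j-z\,(z^\top w')/t.\tag{S12}$$
Set $\zeta_k=d_j^k\,z^\top H'^kw_j/|w_j|$ and $\Omega_j=1+\zeta_0^2+\zeta_1^2+\zeta_2^2$. Each of $\zeta_0,\zeta_1,\zeta_2$ is a linear form whose coefficient vector has bounded norm. So Lemma A.1 gives $\Omega_j\prec\Lambda^2$ and $\sum_j\Omega_j\varepsilon_j/d_j\prec\varepsilon$.

Square (S12), and use (S10) together with $z^\top H'^2z=S_j+O_\prec(\varepsilon_j/d_j)$. With $\mathbb E_z$ denoting the average over $z$ alone,
$$\frac{|w_{j+1}|^2}{|w_j|^2}=1+S_j+\Big[S_j(\zeta_0^2-1)-\frac2{d_j}\big(\zeta_0\zeta_1-\mathbb E_z\zeta_0\zeta_1\big)\Big]+O_\prec\Big(\frac{\Omega_j\varepsilon_j}{d_j}\Big).$$
The bracket is a centered quadratic form of Frobenius norm $O(1/d_j)$, so its partial sums are $O_\prec(\varepsilon)$ by (S6). The whole increment is $O(\Omega_j/d_j)\prec\varepsilon_j^2$. Its square can therefore be absorbed in the error term when we take logarithms. It follows that
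$$|H_jv|^2=(1+O_\prec(\varepsilon))\,\Pi_j|H_0v|^2,\qquad \Pi_j:=\prod_{i<j}(1+S_i).\tag{S13}$$
The factor $\Pi_j$ is the same for every $v$. By (S10) and $S_i\le T_i/d_i$, it is at most $CN/d_j$ w.o.p.

We next compute $\Pi_N$. Summing (S13) over a basis gives $S_j=(1+O_\prec(\varepsilon))\Pi_jS_0$. Since $\Pi_j^{-1}-\Pi_{j+1}^{-1}=S_j/\Pi_{j+1}$,
$$1-\Pi_N^{-1}=(1+O_\prec(\varepsilon))\,NS_0=(1+O_\prec(\varepsilon))(1-L/N).\tag{S14}$$
If $L\ge N/2$, this gives $\Pi_N=(1+O_\prec(\varepsilon))N/L$.

If $L<N/2$, we compare with the process for $u=(1+\varepsilon)u_*$. That process ends at the resolvent $(Q^{-1}+\alpha')^{-1}$, where $\alpha'=(h(u)-N)/\tau(u)$. By (S7),
$$\alpha'=\frac{\varepsilon L}{\tau}(1+O(\varepsilon)),\qquad \frac{\tau(u)}\tau=1-\varepsilon(1-L/N)+O(\varepsilon^2).$$
Applying (S10) to both processes,
$$\operatorname{tr}Q-\operatorname{tr}(Q^{-1}+\alpha')^{-1}=\varepsilon\tau\,\big(1-L/N+O_\prec(\varepsilon)\big).$$
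By (S11), $\alpha'\|Q\|\prec\varepsilon$, so the left side equals $(1+O_\prec(\varepsilon))\alpha'\tau^2S_N$. Hence $S_N/S_0=(1+O_\prec(\varepsilon))N/L$.

In both cases, using also (S14) and $\Pi_{j+1}-\Pi_j=(1+O_\prec(\varepsilon))\Pi_j^2S_0$, we conclude that
$$\Pi_N=(1+O_\prec(\varepsilon))\frac NL,\qquad\sum_{j<N}\Pi_j^2=(1+O_\prec(\varepsilon))\frac{N^2}L.\tag{S15}$$
This proves claim 2.

For claim 1, put $b=N|H_0v'||H_0v|$ and $\zeta'=z^\top H'v'/|H'v'|$. By (S13), $|H'v'||w_j|\le Cb/d_j$ w.o.p. By (S12),
$$v'^\top(w_{j+1}-w_j)=\big[v'^\top H'w_j-(z^\top H'v')(z^\top w_j)\big]+O_\prec\Big(\frac{b\,\varepsilon_j(\Omega_j+\zeta'^2)}{d_j}\Big).$$
The same estimates bound the sum over $j$ by $O_\prec(\varepsilon b)$. Multiplying by $\tau$ proves claim 1.

At the last step, (S9) gives $z_N^\top Qv=z_N^\top w'/t$ and $1-z_N^\top Qz_N=1/(\tau t)$. Claim 3 now follows from (S10), (S13), and (S15).

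### C.4 QUANTITIES WEIGHTED BY THE PENALTY

Let $\Lambda=1$, and put $\tilde A=\tau A$, $L'=L-u_*$, and $\Gamma_j=H'\tilde AH'$. Since $H'^{-1}\succeq\tilde A$, we have $\|\Gamma_j\|\le2/d_j$. Also $\operatorname{tr}H_0\tilde AH_0=L'/N$. Applying (S13) to the columns of $\tilde A^{1/2}$ gives
$$s_j:=\operatorname{tr}\Gamma_j=(1+O_\prec(\varepsilon))\,\Pi_jL'/N\prec L'/d_j\prec1.$$
In particular, $\|\Gamma_j\|_F\prec\sqrt{L'}/d_j\prec d_j^{-1/2}$.

By (S9) and (S10),
$$\operatorname{tr}\tilde A(H_{j+1}-H_j)=s_jX^{(1)}-(z^\top\Gamma_jz-s_j)+O_\prec(1/d_j).$$
By (S6), the sum over $j$ is $O_\prec(1)$. This is the first part of claim 4.

For the second part, let $F_j=w_j^\top\tilde Aw_j$ and $e_0=(N/L)|w_0|^2$. We have $|H'\tilde Aw_j|^2\le2F_j/d_j$. By (S13),
$$\sum_j|w_j|^2/d_j\prec e_0,\qquad\sum_j|w_j|/d_j\prec\sqrt{e_0}.$$
By (S12), $F_{j+1}-F_j=2w_j^\top\tilde AH'p+p^\top\Gamma_jp$. Expanding,
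$$F_{j+1}-F_j=2\big[w_j^\top\tilde AH'w_j-(z^\top H'\tilde Aw_j)(z^\top w_j)\big]+s_j(z^\top w_j)^2+O_\prec\Big(\frac{\sqrt{F_j}\,|w_j|+(1+\sqrt{L'})|w_j|^2}{d_j}\Big).$$

Stop when $F_j$ first exceeds a deterministic level $F_*$. Up to that time, (S6) gives
$$F_k=F_0+\sum_{j<k}s_j|w_j|^2+O_\prec\big(\sqrt{e_0F_*}+(1+\sqrt{L'})e_0\big).$$
The sum increases with $k$. By (S15), at $k=N$ it equals $L'e_0+O_\prec(\sqrt{L'}e_0)$.

Choose $F_*$ to be a small power of $n$ times $\bar F=F_0+(1+L')e_0$. Then w.o.p. the process is never stopped, and $F_N=F_0+L'e_0+O_\prec(\sqrt{e_0\bar F})$. Since $\tau F_N=v^\top QAQv$, $\tau F_0=v^\top MAMv$, and $\tau e_0=e_v$, claim 4 follows. $\square$

## D PROOF OF THEOREM 3.1

We apply Theorem C.1 twice, first to the rows of $W$ and then to the training samples. The two applications are linked by a multiplicative linearization of the population loss.

At fixed dimensions and $\gamma>0$, all quantities are continuous in the parameters, and our bounds are uniform. We may therefore assume that $\gamma,\omega,\sigma_\epsilon>0$ and $\Sigma\succ0$, and obtain the other cases as limits. Set
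$$\Lambda^2=1+n_1/r,\qquad \delta_0=\Lambda/\sqrt r\le\delta.$$
Let $w_j$ now denote the rows of $W$. Gaussian concentration and $\mathbb E\|\bar W\|\le1+\sqrt{n_1/r}$ give $\|\bar W\|\le3\Lambda$ and $\max_j|\bar\Sigma^{1/2}w_j|\le2$ w.o.p. Inner products and norms of functions are taken in $L^2(g,\xi)$.

### D.1 LINEARIZATION OF THE POPULATION LOSS

Let $\bar{\mathbf x}=\bar\Sigma^{1/2}g$, $\varphi_w=\varphi(w^\top\bar{\mathbf x})$, and $\bar\varphi=\mathbb E_w\varphi_w$. The space $\mathcal E=\operatorname{span}\{1,\bar\varphi\}$ consists of even functions, so it is orthogonal to $g$ and to $\epsilon$. Let $\mathbf e(g)$ be an orthonormal basis of $\mathcal E$, and let $\theta_w$ be the component of $\varphi_w$ orthogonal to $\mathcal E$. With $\theta=(\theta_{w_j})_{j\le n_1}$, we have the exact decomposition
$$f=\bar Wg+\sqrt\omega\,\theta+P\mathbf e,\qquad P\mathbf e=b_0\mathbf 1+\sqrt\omega\,P'\mathbf e.$$
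The $j$th row of $P'$ is $P'_j=\langle\varphi_{w_j},\mathbf e\rangle$, which is an even function of $w_j$.

**Lemma D.1.** *The Gram matrix of $(g,\epsilon/\sigma_\epsilon,\theta)$ is $I+O_\prec(\delta_0)$ in operator norm. Moreover, $\max_j|P_j'|\prec r^{-1/2}$, and $|\langle\Psi,\theta\rangle|\prec\delta_0$ for each deterministic $\Psi$ with $\|\Psi\|\le1$.*

*Proof.* Let $\varrho=|\bar{\mathbf x}|$ and $\hat{\mathbf x}=\bar{\mathbf x}/\varrho$, and let primes on these variables denote independent copies. By the Poincaré inequality, $\varrho-1$ and $\bar{\mathbf x}^\top\bar{\mathbf x}'$ are $O_\prec(r^{-1/2})$ in every $L^p$.

Expand $\varphi(\varrho z)$ in orthonormal Hermite polynomials of $z$, with coefficients $c_k(\varrho)$. For $\varrho\in[1/2,2]$, Assumption 3 gives $\sum_k(c_k(\varrho)-c_k(1))^2\le C(\varrho-1)^2$. Also $c_0(1)=c_1(1)=0$. The event $\varrho\notin[1/2,2]$ contributes $O(n^{-D})$ to all expectations below, and we set the coefficients with $k\ge1$ to zero on it. In particular, $\|\bar\varphi\|=\|c_0(\varrho)\|\prec r^{-1/2}$.

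For scalar or vector valued $\Psi$, Hermite orthogonality in $w$ gives
$$\mathbb E_w|\langle\Psi,\varphi_w\rangle|^2=\sum_{k\ge0}\big\|\mathbb E[c_k(\varrho)\,\Psi\otimes\hat{\mathbf x}^{\otimes k}]\big\|_F^2.\tag{S16}$$
We use it to prove
$$\sup_{\|\Psi\|\le1}\mathbb E_w\langle\Psi,\theta_w\rangle^2\prec r^{-2},\qquad \mathbb E_w|\langle g,\theta_w\rangle|^2\prec r^{-1}.\tag{S17}$$

*First bound.* We may take $\Psi\perp\mathcal E$, which removes the term $k=0$. By Cauchy–Schwarz, the terms $k\ge4$ sum to at most $C\|(\bar{\mathbf x}^\top\bar{\mathbf x}')^4\|_2\prec r^{-2}$.

For $1\le k\le3$ and a symmetric tensor $T$ of unit norm, let $p_T=\langle T,\bar{\mathbf x}^{\otimes k}\rangle$. Its mean vanishes for odd $k$, and is at most $\|\bar\Sigma\|_F\le r^{-1/2}$ in absolute value for $k=2$. Its gradient in $g$ has norm at most $kr^{-1/2}\varrho^{k-1}$. So $\|p_T\|_4\prec r^{-1/2}$. For $k=2,3$, applying this bound to the slices $T_i$ of $T$ gives
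$$\operatorname{Var}p_T\prec r^{-1}\sum_i\mathbb Ep_{T_i}^2\prec r^{-2}.$$
Since $\mathbb E\Psi=0$ and $c_1(1)=0$,
$$\big|\mathbb E[\Psi c_k(\varrho)\varrho^{-k}p_T]\big|\le|c_k(1)|\sqrt{\operatorname{Var}p_T}+\|c_k(\varrho)\varrho^{-k}-c_k(1)\|_4\|p_T\|_4\prec r^{-1}.$$
Taking the supremum over $T$ proves the first bound.

*Second bound.* Take $\Psi=g$ in (S16). The term $k=0$ vanishes by symmetry. For $k\ge1$, write the tensor as $\mathbb E[g\otimes\bar{\mathbf x}\otimes\Theta_k]$, with $\Theta_k=c_k(\varrho)\varrho^{-1}\hat{\mathbf x}^{\otimes(k-1)}$.

By the Poincaré inequality, the covariance operator of $g\otimes\bar{\mathbf x}$ has norm $O_\prec(1/r)$. Its centered part therefore contributes $O_\prec(r^{-1})\sum_k\mathbb E\|\Theta_k\|_F^2\prec r^{-1}$.

Its mean $\bar\Sigma^{1/2}$ has unit Frobenius norm and contributes $\sum_k\|\mathbb E\Theta_k\|_F^2$. In this sum the term $k=1$ is $O_\prec(1/r)$, and the term $k=2$ vanishes by symmetry. The remaining terms total at most $C\,\mathbb E(\bar{\mathbf x}^\top\bar{\mathbf x}')^2\le C/r$. This proves (S17).

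*From moments to operator norms.* The derivative of $w\mapsto\varphi_w\in L^2$ has norm at most
$$\|\varphi'(w^\top\bar{\mathbf x})\|_4\,\sup_{|b|=1}\|b^\top\bar{\mathbf x}\|_4,$$
which is $O_\prec(r^{-1/2})$ in every $L^p(w)$. So for any fixed linear map $\mathcal T$ on $L^2$, the norm of $\mathcal T\varphi_w$ differs from its root mean square by $O_\prec(r^{-1/2}\|\mathcal T\|)$. Likewise, a linear functional of $\varphi_w$ concentrates about its mean. This gives $|P'_j|\prec r^{-1/2}$ and $\|\theta_{w_j}\|=1+O_\prec(r^{-1/2})$.

Now let $\mathcal T$ take values in $\mathbb R^k$, with $k\le n$, and be independent of $(w_j)_{j\in I}$. Suppose $\mathbb E_w|\mathcal T\theta_w|^2\prec\delta_0^2\|\mathcal T\|^2$. The vectors $\mathcal T\theta_{w_j}$ then have length $O_\prec(\delta_0\|\mathcal T\|)$. By (S17), their second moment matrix has norm $O_\prec(r^{-2}\|\mathcal T\|^2)$. Since $n_1/r^2\le\delta_0^2$, the matrix Chernoff bound gives
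$$\big\|(\mathcal T\theta_{w_j})_{j\in I}\big\|\prec\delta_0\|\mathcal T\|.\tag{S18}$$
By (S17), this applies whenever $k\le n_1$, and also to $\mathcal T=\langle g,\cdot\rangle$. It therefore bounds the inner products of $\theta$ with $g$, with $\epsilon/\sigma_\epsilon$, and with $\Psi$.

Finally, let $K$ be the Gram matrix of $\theta$. For disjoint index sets $I,I'$, condition on $(w_j)_{j\in I'}$. Then (S18) gives $\|K_{II'}\|\prec\delta_0\|K\|^{1/2}$. Repeated halving of the index set writes the off-diagonal part of $K$ as a sum of $O(\log n)$ matrices, each made of such blocks on disjoint indices. So $\|K-I\|\prec\delta_0(1+\|K\|^{1/2})$, and hence $\|K-I\|\prec\delta_0$. $\square$

Let $U$ be the second moment matrix of $(f,y)$ given $W$. Define $U_1$ by its quadratic form at the vector $(-a,c)$:
$$c^2\sigma_\epsilon^2+|c\bar\beta-\bar W^\top a|^2+\omega|a|^2+|P^\top a|^2.$$
Lemma D.1 gives, in the sense of quadratic forms,
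$$U=(1+O_\prec(\delta_0))\,U_1.\tag{S19}$$
Because this comparison is multiplicative, no lower bound on $\omega$, $\sigma_\epsilon$, or $\Sigma$ is needed.

For $W$ in an event of overwhelming probability, the vector $z=U^{-1/2}(f,y)$ is $\Lambda$-regular. Indeed, by (S19) the gradient of $cy-a^\top f$ in $(g,\xi)$ has norm at most
$$|c\bar\beta-\bar W^\top a|+\sqrt\omega\,|a|\,\|\bar W\|\max_j|\varphi'(w_j^\top\bar{\mathbf x})|+C_0|c|\sigma_\epsilon\le C\Lambda\Big(1+\max_j|\varphi'(w_j^\top\bar{\mathbf x})|\Big)\|cy-a^\top f\|.$$
By Assumption 3, the maximum is $O_\prec(1)$ in every $L^p(g)$.

### D.2 AVERAGING OVER THE WEIGHTS

Let $\kappa=\omega+\nu$ and $G_0=(\bar W\bar W^\top+\kappa)^{-1}$, and put
$$\mathcal L_0(a)=\sigma_\epsilon^2+|\bar\beta-\bar W^\top a|^2+\omega|a|^2.$$
The minimizer of $\mathcal L_0(a)+\nu|a|^2$ is $a^0=G_0\bar W\bar\beta$.

Apply Theorem C.1 to the rows of $W$, which are 1-regular, with
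$$N=n_1,\qquad A=\kappa\bar\Sigma^{-1},\qquad v=A^{1/2}\bar\beta.$$
By (S1), (S2), and (S4), we have $u_*=mx\kappa$, the eigenvalues of $u_*M$ are the $t_i$, and $L=\bar\ell+\ell_*\ge D_2$. Furthermore,
$$v^\top Mv=\mathcal I^\beta_{1,1},\qquad v^\top MAMv=B_\mu,\qquad e_v=\frac{\mathcal I^\beta_{1,1}-B_\mu}{L}\le\frac{\mathcal L_\mu}{D_2}.$$
Since $L-u_*\le\ell_*$ and $\mathcal L_\mu=\sigma_\epsilon^2+B_\mu+\ell_*e_v$, we also have $q_v\le\mathcal L_\mu$.

The random quantities are expressed through $Q=(W^\top W+A)^{-1}$ by
$$\bar\beta-\bar W^\top a^0=A^{1/2}Qv,\qquad\sqrt\kappa\,a^0=WQv,\qquad\kappa G_0=I-WQW^\top.$$
In particular,
$$\mathcal L_0(a^0)=\sigma_\epsilon^2+\frac\omega\kappa v^\top Qv+\frac\nu\kappa v^\top QAQv.$$
Replacing the two random terms by $v^\top Mv$ and $q_v$ gives exactly $\mathcal L_\mu$. So claims 1 and 4 yield
$$\mathcal L_0(a^0)=(1+O_\prec(\delta))\mathcal L_\mu.\tag{S20}$$

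We record three further consequences. Claim 4 gives
$$\nu\operatorname{tr}G_0=\frac\nu\kappa(n_1-n_0+\operatorname{tr}AQ)=\bar\ell+O_\prec(1).\tag{S21}$$
By (S3), this also holds with $\nu$ replaced by any deterministic $\nu'\in[\nu/2,\nu]$ and $\bar\ell$ by $\bar\ell(\nu')$.

For a deterministic $b$ with $|b|\le1$, we have $u_*|MA^{1/2}b|^2\le1$. So claim 1 gives
$$b^\top(\bar W^\top a^0-u_*M\bar\beta)\prec\sqrt{e_v}\le\delta\mathcal L_\mu^{1/2}.\tag{S22}$$

The law of $W$ is invariant under rotations from the left, so claim 3 gives
$$\frac{(\mathbf 1^\top a^0)^2}{\mathbf 1^\top G_0\mathbf 1}\overset d=\frac{(w_N^\top Qv)^2}{1-w_N^\top Qw_N}\prec e_v\le\frac{\mathcal L_\mu}{D_2}.\tag{S23}$$

### D.3 THE LOW-RANK TERM

The matrix $P$ can be arbitrarily large compared with $\sqrt\omega$, so it needs a separate argument. Let $a^1$ minimize $\mathcal L_0(a)+|P^\top a|^2+\nu|a|^2$. Equivalently, $a^1$ minimizes
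$$\mathcal X(a)=(a-a^0)^\top G_0^{-1}(a-a^0)+|P^\top a|^2.$$

We evaluate $\mathcal X$ at
$$\check a=a^0-\frac{\mathbf 1^\top a^0}{\mathbf 1^\top G_0\mathbf 1}\,G_0\mathbf 1.$$
The first term of $\mathcal X(\check a)$ is the quantity in (S23). Since $\mathbf 1^\top\check a=0$, the second is $\omega|P'^\top\check a|^2$, whatever the value of $b_0$.

Changing the sign of $w_j$ preserves the law of $W$, leaves $P'$ unchanged, and changes only the sign of $a^0_j$. So Hoeffding's inequality for the signs, Lemma D.1, and (S20) give
$$\omega|P'^\top a^0|^2\prec\omega|a^0|^2/r\prec\mathcal L_\mu/r.$$
Also $\|P'\|^2\prec n_1/r$ and $G_0^{-1}\succeq\omega$. By (S23), therefore,
$$\omega|P'^\top(\check a-a^0)|^2\prec(n_1/r)\,\mathcal L_\mu/D_2.$$
Hence $\mathcal X(a^1)\le\mathcal X(\check a)\prec\delta^2\mathcal L_\mu$.

Define $y^0=a^{0\top}(\bar Wg+\sqrt\omega\,\theta)$. Lemma D.1 and (S20) now give
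$$\|a^{1\top}f-y^0\|\prec\delta\mathcal L_\mu^{1/2},\qquad\|y-y^0\|^2=(1+O_\prec(\delta))\mathcal L_\mu.\tag{S24}$$

### D.4 AVERAGING OVER THE SAMPLES

Condition on $W$, and let $\Pi=\operatorname{diag}(I_{n_1},0)$. We will apply Theorem C.1 to the $m$ samples of $z=U^{-1/2}(f,y)$, with
$$A=n_1\gamma\,U^{-1/2}\Pi U^{-1/2},\qquad v=U^{-1/2}(0,\dots,0,1)^\top.$$
The symbols $h,u_*,L,Q,M$ now refer to this application.

*The parameters.* We first show that
$$u_*=(1+O_\prec(\delta))\,\ell,\qquad L=(1+O_\prec(\delta))\,D_1.\tag{S25}$$
Define $h_1$ like $h$, with $U_1$ in place of $U$. With $\nu'=n_1\gamma/u$,
$$h_1(u)=u+n_1+1-\nu'\operatorname{tr}(U_1'+\nu')^{-1},$$
where $U_1'\succeq0$ is the Schur complement of the last diagonal entry of $U_1$. This matrix differs from $\bar W\bar W^\top+\omega$ by rank at most three. Eigenvalue interlacing and (S21) give, for each $u\in[\ell,2\ell]$,
$$h_1(u)=h_\mu(u)+O_\prec(1),\qquad h_\mu(u):=u+n_1-\bar\ell(n_1\gamma/u).$$

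By (S2) and (S3), $h_\mu(\ell)=m$, and $uh_\mu'(u)=(1+O(\delta))D_1$ on $[\ell,(1+\delta)\ell]$. Compare the increments of $h_1$ and $h_\mu$ over this interval. Using (S7) and $\delta^2D_1\ge1$, we get $\ell h_1'(\ell)=(1+O_\prec(\delta))D_1$.

By (S19) and the min-max principle, passing from $U_1$ to $U$ multiplies each eigenvalue of $A$ by $1+O_\prec(\delta)$. So $h(\ell)=m+O_\prec(\delta D_1)$ and $\ell h'(\ell)=(1+O_\prec(\delta))D_1$. By (S7), the root $u_*$ exists and satisfies (S25). Theorem C.1 therefore applies, with $\varepsilon\le2\delta$.

*The population solution.* Let $a^\star$ minimize $(u_*/\ell)\mathcal L(a)+\nu|a|^2$. Put $U'=(u_*/\ell)U$, $\tilde a=(-a^1,1)$, and $b=(a^1-a^\star,0)$. Subtracting the stationarity conditions for $a^\star$ and $a^1$ gives
$$b^\top(U'+\nu\Pi)b=b^\top(U_1-U')\tilde a.$$
By (S19) and (S25), it follows that $\|(a^\star-a^1)^\top f\|\prec\delta\mathcal L(a^1)^{1/2}$. With (S24),
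$$\|a^{\star\top}f-y^0\|\prec\delta\mathcal L_\mu^{1/2},\qquad\mathcal L(a^\star)=(1+O_\prec(\delta))\mathcal L_\mu.\tag{S26}$$

*The trained predictor.* The vectors $\vartheta=U^{1/2}(-a,1)$ fill the hyperplane $v^\top\vartheta=1$, and $y-a^\top f=z^\top\vartheta$. The training objective is $\vartheta^\top Q^{-1}\vartheta$, and $\ell$ times the objective defining $a^\star$ is $\vartheta^\top M^{-1}\vartheta$. Hence
$$y-\hat y=\frac{z^\top Qv}{v^\top Qv},\qquad y-a^{\star\top}f=\frac{z^\top Mv}{v^\top Mv}.\tag{S27}$$
Since $u_*M^2\preceq M$, claim 1 gives $v^\top Qv=(1+O_\prec(\delta))v^\top Mv$.

### D.5 FINAL BOUNDS FOR THE TEST ERROR, TRAINING ERROR, BIAS, AND VARIANCE

*Part (a).* Claim 2, together with (S25)–(S27) and (4), gives
$$R+\sigma_\epsilon^2=(1+O_\prec(\delta))\frac mL\mathcal L(a^\star)=(1+O_\prec(\delta))(E_\mu+\sigma_\epsilon^2).$$

For $\|\Psi\|\le1$, apply claim 1 with $v'=\langle\Psi,z\rangle$. This vector depends only on $W$ and satisfies $u_*|Mv'|\le1$. We obtain $\langle\Psi,\hat y-a^{\star\top}f\rangle\prec\delta\mathcal L_\mu^{1/2}$, and by (S26) we may replace $a^{\star\top}f$ by $y^0$.

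By Lemma D.1 and (S20), the nonlinear part of $y^0$ contributes at most $\sqrt\omega\,|a^0|\,|\langle\Psi,\theta\rangle|\prec\delta\mathcal L_\mu^{1/2}$. By (S22) with $b=\langle\Psi,g\rangle$, its linear part may be replaced by $\bar y$ with the same error. This proves (a).

*Part (b).* We have $n_1\gamma|\hat a|^2\le\sum_iy_i^2$, and each squared training residual is at most $\sum_iy_i^2$. Also
$$\mathcal L(\hat a)\le2\mathbb Ey^2+2|\hat a|^2\,\mathbb E_g|f|^2.$$
Under the conditions of (b), $\mathcal L(\hat a)$ and the squared residuals therefore have second moments at most $n^{C}$.

In the other direction, (S2) gives $x\le1/\gamma$ and $\ell\ge m\gamma/(\gamma+\omega+1)$, and (S1) gives $B_\mu\ge(1+x\|\Sigma\|/\phi)^{-2}$. So $\mathcal L_\mu$ and $E^\mu_{\rm train}$ are at least $n^{-C}$. Events of probability $n^{-D}$, with $D$ large, thus contribute negligibly to every expectation below.

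Averaging the first bound in (a) gives the bound on $E_\Sigma$.

Averaging the second bound and then taking the supremum over $\Psi$ gives $\|\mathbb E\hat y-\bar y\|\prec\delta\mathcal L_\mu^{1/2}$. Since $\|y-\bar y\|^2=\sigma_\epsilon^2+B_\mu\le\mathcal L_\mu$, this proves the bound on $B_\Sigma$. The bound on $V_\Sigma$ follows by subtraction.

Finally, by (S27) and claim 3, the last training residual is $(1+O_\prec(\delta))\,z_m^\top w'/(v^\top Mv)$, where $w'$ is independent of $z_m$ given $W$. The moments of $z_m^\top w'/|w'|$ are polynomially bounded, and $\mathbb E_{z_m}(z_m^\top w')^2=|w'|^2$. By claim 3, (S25), and (S26),
$$E^\Sigma_{\rm train}=(1+O_\prec(\delta))\,\frac{\ell^2\mathcal L_\mu}{mD_1}=(1+O_\prec(\delta))\,\gamma^2\tau_1^2(E_\mu+\sigma_\epsilon^2)=(1+O_\prec(\delta))\,E^\mu_{\rm train}.\qquad\square$$
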